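# WORST-CASE REDUNDANCY IN PROMPT TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generic soft prompt is determined by its multihead attention function, up to reordering its tokens. We study how far this fails for other prompts. Consider one attention layer with $n\ge2$ heads, almost any fixed weights, and prompts of $p$ unconstrained real tokens. Without positional encoding, the largest number of prompts sharing one function is $(\Theta(p/\log p))^{np}$. Among prompts with distinct keys in every head, it is $(p!)^{n/2-o(1)}$. Rotary positional encoding lowers the latter number to $(p!)^{o(1)}$, although it remains at least exponential in $p$ when $n\ge5$. With rotary encoding, all prompts are identifiable exactly when $p\le2$, and prompts of every length become identifiable if the tokens are confined to a subspace of half the dimension.

## 1 INTRODUCTION

Prompt tuning adapts a frozen model by learning $p$ continuous input tokens (Lester et al., 2021). To compare or align two prompts, one needs to know when they represent the same function. Anonymous (2027) answers this for generic parameters of an attention layer with $n$ heads. In prefix tuning, each head may reorder its key–value pairs independently. The group $(S_p)^n$ then accounts for every coincidence, provided the keys within each head are distinct (their Theorem 4.1). In prompt tuning, the heads share their tokens. The group shrinks to $S_p$, and to the identity under rotary positional encoding (RoPE), outside an exceptional set of prompts (their Theorem 5.1). We ask whether this set can be removed, whether distinct keys again suffice, and how much redundancy the set contains.

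**Identifiability of Attention.** Tran et al. (2026) and Konda (2026) study when attention models determine their weights. Nikolaou et al. (2025) show that decoder language models are almost surely injective on discrete prompts. A vocabulary gives only countably many pairs of prompts to separate. Soft prompts form a continuum and are chosen after the weights, so that argument does not apply to them.

**Reconstruction from Projections.** Without positional encoding, each head observes an unordered projection of the tokens. It is classical that finitely many non-injective projections cannot distinguish all finite point sets: the even and odd vertices of a suitable parallelepiped have the same projections. Matoušek et al. (2008), Dym et al. (2025), and Lester & Sørensen (2026) study how many projections ensure uniqueness. We count the solutions when uniqueness fails. We also treat two features specific to attention: values with equal keys are observed only through their sum, and RoPE makes the projection depend on position.

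**Counting Methods.** Our factorial lower bounds use the pigeonhole argument familiar from the Prouhet–Tarry–Escott problem. One of them uses boxes of polynomials in transcendental numbers, as in Konyagin & Łaba (2006). Our upper bound for RoPE adapts the heavy-path idea of Sleator & Tarjan (1983) to ultrametric balls. Valuations were used for incidence bounds by Bays & Martin (2021), and heavy paths in trees of balls by Gou et al. (2026).

**Contribution.** The table bounds the largest number of prompts representing one function, for almost all weights and $n\ge2$. Its first column is due to Anonymous (2027). To our knowledge, the other two are new.

| | Generic prompts | Prompts with distinct keys | All prompts |
|---|---|---|---|
| No positional encoding | $p!$ | $(p!)^{n/2-o(1)}$ | $(\Theta(p/\log p))^{np}$ |
| RoPE | $1$ | at most $e^{O(p\sqrt{\log p})}$; at least $2^{\lfloor p/14\rfloor}$ if $n\ge5$ | $1$ iff $p\le2$; at least $(p!)^{1/2-o(1)}$ if $n$ exceeds the head dimension |

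Section 2 fixes notation. Sections 3 and 4 treat the two rows of the table, and Section 5 gives a restriction that removes the exceptional set under RoPE. The proofs are in Appendix A.

## 2 PRELIMINARIES

**Prompt tuning in multihead attention.** We use the model of Anonymous (2027). There are $n\ge2$ heads of dimension $d_h$, and tokens are row vectors of dimension $d=nd_h$. Head $i$ has frozen weights $Q_i,K_i,V_i,O_i\in\mathbb R^{d\times d_h}$. Write $K_{\rm cat}=[K_1\mid\cdots\mid K_n]$, and define $V_{\rm cat}$ and $O_{\rm cat}$ likewise.

A token $z$ at position $t$ has *query* $zQ_iR^t$, *key* $zK_iR^t$, and *value* $zV_i$ in head $i$. The head averages values with the softmax of the query–key inner products. The head outputs are multiplied by $O_i^\top$ and summed. A prompt $Z\in\mathbb R^{p\times d}$ places its rows $z_1,\dots,z_p$ at positions $1,\dots,p$, ahead of the data. We write $f(\cdot;Z)$ for the output on the data tokens, as a function of data sequences of all lengths.

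Without positional encoding, $R=I$. With RoPE (Su et al., 2024), $R$ is a direct sum of plane rotations through angles $\varphi_j$. We assume that these angles are nonzero algebraic numbers. This includes the standard choice of rational powers of $10000$.

**Redundancy.** The *fiber* of a prompt is
$$\mathcal F(Z)=\{\bar Z\in\mathbb R^{p\times d}: f(\cdot;\bar Z)=f(\cdot;Z)\}.$$
A prompt is *separated* if its $p$ keys are pairwise distinct in every head. Define
$$N_R(p)=\max_Z|\mathcal F(Z)|,\qquad D_R(p)=\max_{Z\text{ separated}}|\mathcal F(Z)|.$$
A statement holds for *generic* weights if it holds outside a proper algebraic variety, and for *almost all* weights if it holds outside a Lebesgue null set. Asymptotics refer to $p\to\infty$ with $n$ and $d_h$ fixed. Logarithms are natural.

The *profile* of a prompt lists, for each head and each key, the number of tokens with that key and the sum of their values. We use the following criterion from Appendix A.2 of Anonymous (2027).

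**Lemma 2.1** (Equality of functions)**.** *Suppose that each $Q_i$ has rank $d_h$, each $V_i$ is nonzero, and $O_{\rm cat}$ is invertible. Then two prompts of length $p$ represent the same function if and only if their profiles agree.*

These assumptions are generic, and we impose them throughout.

## 3 ATTENTION WITHOUT POSITIONAL ENCODING

**All prompts.** When $K_{\rm cat}$ is invertible, a prompt is determined by the order of its keys in each head. Hence $N_I(p)\le(p!)^n$, which is the order of the prefix symmetry group. The exponent $n$ cannot be lowered.

**Theorem 3.1** (Largest fiber)**.** *Let $R=I$. For generic weights,*
$$\log N_I(p)=np\log p-np\log\log p+O(p).$$

A single function can therefore contain $(p!)^{n-1-o(1)}$ different $S_p$ orbits.

**Separated prompts.** The construction behind Theorem 3.1 uses repeated keys. Forbidding them halves the exponent.

**Theorem 3.2** (Largest separated fiber)**.** *Let $R=I$. For almost all weights,*
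$$(p!)^{n/2-o(1)}\le D_I(p)\le(p!)^{n/2}.$$

For $n\ge3$, distinct keys are thus insufficient to identify long prompts up to order.

## 4 ATTENTION WITH ROTARY POSITIONAL ENCODING

**All prompts.** RoPE makes a generic prompt unique. The next theorem gives the exact lengths for which the word "generic" can be dropped.

**Theorem 4.1** (Length threshold)**.** *With RoPE and generic weights, $N_R(p)=1$ if and only if $p\le2$. If also $n>d_h$, then $N_R(p)\ge(p!)^{1/2}e^{-O(p)}$.*

**Separated prompts.** For separated prompts, RoPE changes the exponent in Theorem 3.2 from $n/2$ to zero. It still does not give uniqueness.

**Theorem 4.2** (Largest separated fiber under RoPE)**.** *With RoPE, the following hold for almost all weights.*

*(a) $D_R(p)\le\exp\big(O(p\sqrt{\log p})\big)$.*

*(b) If $n\ge5$, then $D_R(p)\ge2^{\lfloor p/14\rfloor}$.*

By Theorem 4.1, separation cannot be omitted from (a) when $n>d_h$. The proof of (a) chooses an absolute value on $\mathbb C$ in which the rotations become dilations. Each position then prescribes a different ratio between key distances and value distances, which limits how often a key–value pair can be reused at different positions.

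The example in (b) assigns tokens to the 24 flags of a tetrahedron. The even flags form one prompt and the odd flags form the other. Different heads match the two prompts by changing the vertex, the edge, or the face of a flag.

**Remark.** No larger group of continuous symmetries explains the examples in Sections 3 and 4. For $Z$ in a dense set, Appendix A.3 of Anonymous (2027) shows that $\mathcal F(Z)$ is the $S_p$ orbit of $Z$ when $R=I$, and is $\{Z\}$ under RoPE. By continuity, a continuous function-preserving map of prompt space must send *every* prompt to a reordering of itself, and under RoPE to itself.

## 5 PROMPTS IN A SUBSPACE

Under RoPE, a linear restriction on the tokens removes the exceptional set at all lengths.

**Theorem 5.1** (Identifiability without exceptions)**.** *Let $q=\lceil n/2\rceil$, and fix a subspace $\mathcal L\subseteq\mathbb R^d$ of dimension $qd_h$. With RoPE and almost all weights, the map $Z\mapsto f(\cdot;Z)$ is injective on $\mathcal L^p$ for every $p$.*

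No separation is assumed here. The statement fails without positional encoding when $n\ge5$: Appendix A.2 finds $(p!)^{q/2-o(1)}$ prompts in $\mathcal L^p$ with one function, which eventually exceeds $p!$.

The proof also shows that all prompts in $\mathbb R^{p\times d}$ are identifiable under RoPE when $V_{\rm cat}=K_{\rm cat}$ is invertible. So weights with no exceptional prompts exist, but by Theorem 4.1 they lie in a proper variety.

## 6 CONCLUSION

The exceptional set in the symmetry theorem for prompt tuning is necessary. Without positional encoding, its largest fibers have the same factorial exponent as the full prefix symmetry group. With RoPE, fibers of separated prompts have exponent zero.

Our results concern exact equality for one layer without token normalization, and they do not show that training reaches exceptional prompts. Under RoPE, we have not closed the gap between the two bounds of Theorem 4.2, extended its part (b) to fewer heads, or determined the growth of $N_R(p)$. The largest dimension allowed in Theorem 5.1 is also open.

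## A APPENDIX

### A.1 COMMON TOOLS

*Proof of Lemma 2.1.* We recall the argument of Anonymous (2027). In a head with prompt keys $a_t$ and values $b_t$, the prompt affects the output at a query $u$ only through
$$S(u)=\sum_te^{ua_t^\top},\qquad T(u)=\sum_te^{ua_t^\top}b_t.$$
The profile determines both functions.

Conversely, equal attention functions have equal head outputs because $O_{\rm cat}$ is invertible. Take data consisting of a token $x(u)$, a token $y$, and $\ell$ zero tokens, where $x(u)$ is linear in $u$ and has query $u$. The first output is $(\nu+T)/(\delta+S+\ell)$. Here $\nu(u)$ and $\delta(u)$ are continuous and independent of the prompt, and $\nu(0)=yV_i$. Agreement for all $\ell$ gives $T=\bar T$ and $(\nu+T)(S-\bar S)=0$. A suitable $y$ makes $\nu+T$ nonzero near $u=0$, so $S=\bar S$ there. Distinct exponentials are linearly independent on open sets, so the profiles agree. □

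**Transcendence.** The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent over $\mathbb Q$. In particular, under RoPE every eigenvalue $e^{\pm\mathrm i\varphi_j}$ of $R$ is transcendental. Hence $g(R)$ is invertible for every nonzero integer Laurent polynomial $g$.

**Specialization.** Consider a homogeneous linear system whose coefficients are real polynomials in the weights. Suppose its solution space has dimension at most $k$ at one *complex* choice of weights. Then the same bound holds for generic real weights, because a suitable minor is a nonzero polynomial.

Under RoPE we use the following *block weights*. Split $\mathbb C^d$ into $d_h$ blocks $\mathbb C^n$, one for each eigenvalue $\mu$ of $R$, counted with multiplicity. Write $z^1,\dots,z^n$ for the coordinates of $z$ in a block. Given signs $\epsilon_i\in\{\pm1\}$, choose $K_i$ so that, in an eigenbasis of $R$, block $\mu$ supplies the key coordinate $z^i\mu^{\epsilon_it}$ at position $t$. This is possible because the spectrum is closed under inversion. Let each $V_i$ read one linear form from each block. The systems below then split into one scalar system per block.

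### A.2 ATTENTION WITHOUT POSITIONAL ENCODING

*Proof of Theorem 3.1.* Generically, $K_{\rm cat}$ is invertible and stays invertible when any one block $K_j$ is replaced by any $V_i$.

**Lower bound.** Choose $e_1,\dots,e_n\in\mathbb R^d$ with $e_jK_i=0$ for $i\ne j$ and $e_jK_j\ne0$. Consider the $M^{np}$ prompts whose tokens have the form $\sum_jx_je_j$ with $x\in[M]^n$.

For each $i\in[n]$ and $m\in[M]$, record the number of tokens with $x_i=m$. Also record, for each $j\neq i$, the sum of $x_j$ over those tokens. These $n^2M$ integers lie in $[0,pM]$ and determine the profile. Therefore
$$N_I(p)\ge M^{np}(pM+1)^{-n^2M}.$$
Taking $M=\lceil p/\log p\rceil$ gives $N_I(p)\ge(p/\log p)^{np}e^{-O(p)}$.

**Upper bound.** Fix a profile. Let head $i$ have the largest number $M$ of distinct keys, and choose $j\ne i$. To encode a prompt with this profile, first list its keys in all heads other than $j$. There are at most $M^{(n-1)p}$ choices. For each key of head $i$, mark the last token carrying it. Then list the keys in head $j$ of the $p-M$ unmarked tokens.

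The unmarked tokens are now determined. The value sums in head $i$ determine $z_tV_i$ for each marked token, and this vector together with the keys outside head $j$ determines $z_t$. So the fiber has at most $M^{np-M}$ elements.

If $M\le\sqrt p$, this is at most $(p/\log p)^{np}$. Otherwise write $M=yp/\log p$. Then $M\log M\ge yp/2$, and
$$(np-M)\log M\le np\log(p/\log p)+p\,(n\log y-y/2).$$
The function $n\log y-y/2$ is bounded above on $y>0$. □

*Proof of Theorem 3.2.* **Upper bound.** On the fiber of a separated prompt, the matrix $Z[K_i\mid V_i]$ takes at most $p!$ values for each $i$. If $n$ is even, then generically $n/2$ of these matrices determine $Z$.

Suppose $n=2k+1$. Fix the matrices of the first $k-1$ heads, in at most $(p!)^{k-1}$ ways. Each token is then confined to a coset of a space $W$ of dimension $3d_h$. Generically, the kernels $W_1,W_2,W_3$ of the next three heads on $W$ satisfy $W=W_1\oplus W_2\oplus W_3$. The remaining prompts thus correspond to a set $S\subseteq W_1^p\times W_2^p\times W_3^p$ whose three two-factor projections have size at most $p!$. The inequality of Loomis & Whitney (1949) bounds $|S|^2$ by the product of these three sizes. The fiber therefore has at most $(p!)^{k-1+3/2}=(p!)^{n/2}$ elements.

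**Lower bound.** We work in any fixed token subspace of dimension $d'=qd_h$ with $2\le q\le n$, identified with $\mathbb R^{d'}$. The theorem is the case $q=n$.

Put $m=2d_h$. Factor the restricted weights as $[K_i\mid V_i]=P_iG_i$, where $G_i$ is the top $m\times m$ block, so that the top block of $P_i$ is the identity. Let $\xi_1,\dots,\xi_s$ be the other entries of all the $P_i$. For almost all weights, these numbers and the entries of the $G_i$ are algebraically independent over $\mathbb Q$. In particular, the entries of the first column of $G_i$ are linearly independent over $\mathbb Q(\xi)$. For $z\in\mathbb Q(\xi)^{d'}$, the key $zK_i$ therefore determines $zP_i$.

Let $\Lambda(k,B)$ consist of the polynomials in $\xi$ with degree less than $k$ in each variable and coefficients in $\{0,\dots,B-1\}$. It has $B^{k^s}$ elements. Fix $k$, and take the least $B$ for which $\Lambda=\Lambda(k,B)$ satisfies $|\Lambda|^m\ge2np$. For $z\in\Lambda^{d'}$, the vector $zP_i$ lies in $\Lambda(k+1,d'B)^m$. This set has size
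$$T=O_k(p^\gamma),\qquad\gamma=(1+1/k)^s.$$

Each value of $zP_i$ is taken by at most $|\Lambda|^{d'-m}$ tokens in $\Lambda^{d'}$. Build a separated prompt one token at a time. At each step there are at least
$$|\Lambda|^{d'}-np|\Lambda|^{d'-m}\ge|\Lambda|^{d'}/2\ge p^{q/2}$$
choices. The resulting prompts have at most $\binom Tp^n\le(eT/p)^{np}$ profiles. Some profile is therefore shared by at least
$$\exp\big((q/2-n(\gamma-1))\,p\log p-O_k(p)\big)$$
of them. Since $\gamma\to1$ as $k\to\infty$, we obtain $(p!)^{q/2-o(1)}$. □

### A.3 ALL PROMPTS UNDER ROPE

*Proof of Theorem 4.1.* Assume that $K_{\rm cat}$ and $V_{\rm cat}$ are invertible.

**At most two tokens.** Let two prompts have equal profiles, and put $\delta_t=\bar z_t-z_t$. Summing all values gives $\sum_t\delta_t=0$, which settles $p=1$. For $p=2$, summing all keys gives $\delta_1K_i(R-R^2)=0$ for every $i$. Hence $\delta_1=\delta_2=0$.

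**Three tokens.** Let $\sigma$ be a 3-cycle. Impose the linear conditions
$$\sum_tz_t=\sum_t\bar z_t,\qquad\bar z_tK_1=z_tK_1,\qquad z_1K_1R=z_2K_1R^2=z_3K_1R^3,$$
$$\bar z_{\sigma(t)}K_iR^{\sigma(t)}=z_tK_iR^t,\qquad\bar z_{\sigma(t)}V_i=z_tV_i\qquad(i\ge2),$$
for $t\in[3]$. Every solution gives two prompts with equal profiles.

The first condition makes one of the equations $\bar z_tK_1=z_tK_1$ redundant, as well as one value equation for each $i\ge2$. The rank is thus at most $d+4d_h+5(n-1)d_h=6d-d_h$. There are $6d$ unknowns, so a nonzero solution exists.

A solution with $Z=\bar Z$ has keys independent of $t$ in every head, and values independent of $t$ in heads $i\ge2$. We show that generically this forces $Z=0$. Take block weights with $\epsilon_2=-1$ and all other signs positive. Let head $2$ have value $z^1+z^2$, and let every other head $i$ have value $z^i$.

Constant keys give $z_t^i=C_i\mu^{-\epsilon_it}$. Constant values give $C_i=0$ for $i\ge3$, and make $C_1\mu^{-t}+C_2\mu^t$ constant on $t=1,2,3$. Since $1,\mu,\mu^{-1}$ are distinct, $C_1=C_2=0$. By specialization, for generic weights every nonzero solution has $Z\ne\bar Z$. Appending common tokens covers all $p\ge3$.

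**Factorially many prompts.** Let $n>d_h$, and choose a complex row $e\ne0$ with $eR=\mu e$. Its entrywise conjugate $e^*$ satisfies $e^*R=\mu^{-1}e^*$. Define $\zeta_1,\dots,\zeta_n\in\mathbb C^d$ by
$$\zeta_1K_1=e,\qquad\zeta_iK_i=e^*\quad(i\ge2),\qquad\zeta_iK_j=0\quad(j\ne i).$$
These vectors are independent and $n-1\ge d_h$, so $\zeta_2V_1,\dots,\zeta_nV_1$ generically span $\mathbb C^{d_h}$. Choose $\zeta'=\sum_{i\ge2}c_i\zeta_i$ with $(\zeta_1+\zeta')V_1=0$.

Let $p$ be even. For each fixed-point-free involution $\sigma$ of $[p]$, set
$$z_t=\operatorname{Re}\big(\mu^{\sigma(t)}\zeta_1+\mu^t\zeta'\big).$$
These prompts are distinct, because $z_tK_1=\operatorname{Re}(\mu^{\sigma(t)}e)$ determines $\sigma(t)$.

In head $i\ge2$, every key equals $\operatorname{Re}(c_ie^*)$, and the sum of the values does not depend on $\sigma$. In head $1$, positions $t$ and $\sigma(t)$ share the key $\operatorname{Re}(\mu^{t+\sigma(t)}e)$, and their values sum to zero. The profile therefore depends only on the multiset of the $p/2$ pair sums $t+\sigma(t)\in[2p]$. There are at most $8^p$ such multisets and $(p-1)!!\ge\sqrt{(p-1)!}$ involutions. This proves the bound for even $p$. For odd $p$, append one common token. □

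### A.4 SEPARATED PROMPTS UNDER ROPE

Let $k(z)\in\mathbb C^d$ be the vector $zK_{\rm cat}$, written in an eigenbasis of $R$ within each head. Coordinate $c\in[d]$ of the keys at position $t$ is then $k_c(z)\mu_c^t$ for an eigenvalue $\mu_c$. Put $v(z)=zV_{\rm cat}$. The coordinates $k_c$ and $v_c$ belong to the same head.

**Lemma A.1** (An adapted absolute value)**.** *For almost all weights, there is an ultrametric absolute value $|\cdot|_*$ on $\mathbb C$ such that $|\mu_c|_*\ne1$ for all $c$, and every $z\ne0$ has a coordinate $c$ with $|v_c(z)|_*=|k_c(z)|_*>0$.*

*Proof.* Let $\theta_1,\dots,\theta_m$ be a basis of the additive group generated by the angles $\varphi_j$. By Lindemann–Weierstrass, the numbers $u_l=e^{\mathrm i\theta_l}$ are algebraically independent.

Write $v(z)=k(z)(I+E)$. For fixed invertible $K_{\rm cat}$, the matrix $E$ is an invertible affine function of $V_{\rm cat}$. A nonzero polynomial in its entries therefore vanishes only on a null set of real weights. So, for almost all weights, these entries are algebraically independent over the countable field $\mathbb Q(u_1,\dots,u_m)$.

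Give nonzero rationals absolute value $1$, and set $|u_l|_*=e^{\theta_l}$ and $|E_{cc'}|_*=1/2$. Give a polynomial in these independent elements the largest absolute value of its monomials. This is a Gauss absolute value, and it extends to $\mathbb C$ because ultrametric absolute values extend to arbitrary field extensions.

We obtain $|e^{\pm\mathrm i\varphi_j}|_*=e^{\pm\varphi_j}\ne1$. If $c$ maximizes $|k_c(z)|_*$, then $|v_c(z)-k_c(z)|_*\le|k_c(z)|_*/2$. The ultrametric inequality gives the claimed equality. □

Let $P$ be a set with $p$ elements and let $\psi:P\to\mathbb C$. For $a\in P$ and $\rho>0$, define
$$r_\psi(a,\rho)=\frac{\#\{a'\in P:|\psi(a')-\psi(a)|_*<\rho\}}{\#\{a'\in P:|\psi(a')-\psi(a)|_*\le\rho\}}.$$

**Lemma A.2** (Ratios of balls)**.** *Let $0<\eta<1$.*

*(i) For each $a$, at most $\eta^{-1}\log p$ radii have $r_\psi(a,\rho)\le1-\eta$, and at most $\log p/\log(1/\eta)$ radii have $r_\psi(a,\rho)<\eta$.*

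*(ii) If $|\psi(a)-\psi(a')|_*=\rho>0$, then $r_\psi(a,\rho)+r_\psi(a',\rho)\le1$.*

*Proof.* For fixed $a$, only finitely many ratios differ from $1$, and their product telescopes to a number at least $1/p$. This gives (i). In (ii), the two open balls are disjoint and the two closed balls coincide. □

*Proof of Theorem 4.2(a).* Let $p\ge2$ and $\eta=e^{-\sqrt{\log p}}<1/2$. Fix a separated prompt $Z$, and let $P_i$ be its set of $p$ key–value pairs in head $i$. The candidate tokens at position $t$ form the set
$$\Omega_t=\{z\in\mathbb R^d:(zK_iR^t,zV_i)\in P_i\text{ for every }i\}.$$
By Lemma 2.1, $\mathcal F(Z)\subseteq\prod_t\Omega_t$.

**Special pairs.** For a coordinate $c$ of head $i$, let $\kappa_c,\upsilon_c:P_i\to\mathbb C$ be the corresponding key and value coordinates. For $a\in P_i$, put
$$X_t(a,c,\rho)=r_{\kappa_c}\big(a,\rho|\mu_c|_*^t\big),\qquad Y(a,c,\rho)=r_{\upsilon_c}(a,\rho).$$
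Call $a$ *special at $t$* if both ratios are at most $1-\eta$ for some $c$ and $\rho$.

Given $c$, the two radii $\rho|\mu_c|_*^t$ and $\rho$ determine $t$. By Lemma A.2(i), each pair is therefore special at no more than $d_h(\eta^{-1}\log p)^2$ positions. If $s_t$ counts the pairs special at $t$ over all heads, then
$$\sum_ts_t\le pd\,(\eta^{-1}\log p)^2.\tag{1}$$

Partition $\Omega_t$ by recording, for each head, the token's pair if it is special at $t$, and a blank otherwise. There are at most $(1+s_t)^n$ parts. We claim that each part has at most $2^\ell$ elements, where $\ell=2d\sqrt{\log p}$.

**Encoding a part.** Assign to $z\in\Omega_t$ a partial binary word indexed by $(c,\rho)$. Evaluate $X_t$ and $Y$ at the pair of $z$ in the head containing $c$. The entry is $0$ if $X_t>1-\eta$ and $Y<\eta$. It is $1$ if $Y>1-\eta$ and $X_t<\eta$. Otherwise it is undefined. By Lemma A.2(i), at most $2d\log p/\log(1/\eta)=\ell$ entries are defined.

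Take $z\ne z'$ in one part. Lemma A.1 gives $c$ and $\rho>0$ with
$$|k_c(z-z')|_*=|v_c(z-z')|_*=\rho.$$
Their pairs $a,a'$ in the head containing $c$ satisfy
$$|\kappa_c(a)-\kappa_c(a')|_*=\rho|\mu_c|_*^t,\qquad|\upsilon_c(a)-\upsilon_c(a')|_*=\rho.$$
These pairs differ although the tokens lie in one part, so neither is special at $t$. Each therefore has a ratio at $(c,\rho)$ greater than $1-\eta$. By Lemma A.2(ii), their two $X_t$ ratios sum to at most $1$, as do their two $Y$ ratios. It follows that one word has entry $0$ at $(c,\rho)$ and the other has entry $1$.

Now choose independent fair bits at all indices used by the part. They agree with the word of a given token with probability at least $2^{-\ell}$. These events are disjoint for different tokens, which proves the claim.

By the claim, Equation (1), and concavity of the logarithm,
$$\log|\mathcal F(Z)|\le np\log\!\big(1+d\,\eta^{-2}\log^2p\big)+p\ell\log2=O(p\sqrt{\log p}).\qquad\square$$

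*Proof of Theorem 4.2(b).* **The linear system.** A *flag* is an ordering $(x,x',y',y)$ of $\{0,1,2,3\}$. It specifies a vertex $x$ of a tetrahedron, an edge $\{x,x'\}$, and the face opposite $y$. Give this flag
$$\text{the position }x+4y\qquad\text{and the token }A_x+B_y+w_{xx'}.$$
Here $A_0=B_0=0$ and $w_{xx'}=w_{x'x}$, so there are twelve unknown vectors in $\mathbb R^d$. Each position in $[14]\setminus\{5,10\}$ carries one even flag and one odd flag. Let $Z$ consist of the tokens of the even flags, and $\bar Z$ of those of the odd flags.

Put $\mathcal I=[n]\setminus\{3,4,5\}$. For all flags, impose
$$\begin{aligned}
&A_xV_i=0,\quad B_yK_i=0,\quad(A_x+w_{xx'})K_iR^x=(A_{x'}+w_{xx'})K_iR^{x'}&&(i\in\mathcal I),\\
&B_yV_i=0,\quad A_xK_i=0,\quad(B_y+w_{xx'})K_iR^{4y}=(B_{y'}+w_{xx'})K_iR^{4y'}&&(i=3,4),\\
&w_{xx'}[K_5\mid V_5]\text{ is the same for all six edges.}
\end{aligned}\tag{2}$$
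Swapping $x,x'$ preserves the key–value pair in every head of $\mathcal I$. Swapping $y,y'$ does so in heads $3$ and $4$, and swapping $x',y'$ does so in head $5$. Each swap reverses parity, so $Z$ and $\bar Z$ have equal profiles.

Head $5$ contributes $10d_h$ equations, and every other head contributes $(3+3+6)d_h$. The solution space of (2) therefore has dimension at least $2d_h$.

We claim that, for generic weights, the dimension is at most $d_h$ if we also require that two specified keys of $Z$ in one head agree, or that a specified key vanishes. The heads in $\mathcal I$ enter (2) symmetrically, as do heads $3$ and $4$. It suffices to prove the claim for heads $1$, $3$, and $5$ at one specialization.

**Solving a specialization.** Take block weights with $\epsilon_2=\epsilon_4=-1$ and all other signs positive. For a parameter $\lambda\notin\{0,1\}$, let the values of heads $1,\dots,5$ be
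$$z^5,\qquad z^1-z^2,\qquad z^5,\qquad z^3-z^4,\qquad z^1+\lambda z^2+z^3+\lambda z^4.$$
Let each head $i\ge6$ have value $z^i$. Fix a block $\mu$, and put $\nu=\mu^4$.

By (2), all coordinates $i\ge6$ of the unknowns vanish, and $w^5$ is the same on all edges. In the first five coordinates,
$$A_x=(\alpha_x,\alpha_x,0,0,0),\qquad B_y=(0,0,\beta_y,\beta_y,0).$$
Since $1,\mu,\mu^{-1},\mu^2$ are distinct, we can write
$$\alpha_x=a_0+a_1\mu^x+a_2\mu^{-x}+a_3\mu^{2x},$$
where $\alpha_0=0$ determines $a_0$ from the other coefficients. The key equations of heads $1$ and $2$ give
$$\begin{aligned}
w^1_{xx'}&=-a_0-a_1(\mu^x+\mu^{x'})-a_3(\mu^{2x}+\mu^{x+x'}+\mu^{2x'}),\\
w^2_{xx'}&=-a_0-a_2(\mu^{-x}+\mu^{-x'})+a_3\mu^{x+x'}.
\end{aligned}$$
The same formulas, with coefficients $b_0,\dots,b_3$ and with $\nu,y,y'$ in place of $\mu,x,x'$, give $\beta_y$, $w^3_{xx'}$, and $w^4_{xx'}$. Set
$$g_x=a_1\mu^x+\lambda a_2\mu^{-x}+a_3\mu^{2x},\qquad h_y=b_1\nu^y+\lambda b_2\nu^{-y}+b_3\nu^{2y}.$$
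The value equation of head $5$ says that
$$g_x+g_{x'}+h_y+h_{y'}+(1-\lambda)\big(a_3\mu^{x+x'}+b_3\nu^{y+y'}\big)\tag{3}$$
is the same for all edges.

Add (3) over two opposite edges, and compare the three pairs of opposite edges. This yields
$$a_3\mu(\mu^2-1)^2+b_3\nu(\nu^2-1)^2=0,\qquad a_3\mu^2(\mu-1)^2+b_3\nu^2(\nu-1)^2=0.$$
These equations are independent because $\mu+\mu^{-1}\ne\nu+\nu^{-1}$. Thus $a_3=b_3=0$, and (3) now says that $g_x-h_x$ is constant.

The formulas for $g$ and $h$ then give
$$g_3-g_0=(\mu+1+\mu^{-1})(g_2-g_1),\qquad h_3-h_0=(\nu+1+\nu^{-1})(h_2-h_1).$$
The two multipliers differ, so $g_1=g_2$ and $h_1=h_2$. Together with $g_0-g_1=h_0-h_1$, this gives
$$a_2=a_1\mu^3/\lambda,\qquad b_2=b_1\nu^3/\lambda,\qquad a_1(1-\mu)(1-\mu^2)=b_1(1-\nu)(1-\nu^2).$$
A solution in this block is therefore determined by $(a_1,w^5)$, and $b_1=0$ exactly when $a_1=0$.

The key coordinates of a flag in heads $1$, $3$, and $5$ are
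$$a_1\big(\mu^3/\lambda-\mu^{x+x'}\big)\nu^y,\qquad b_1\big(\nu^3/\lambda-\nu^{y+y'}\big)\mu^x,\qquad w^5\mu^{x+4y}.$$
An even flag is determined by $(y,x+x')$, by $(x,y+y')$, and by $x+4y$. Hence, for all but finitely many $\lambda$, the twelve coefficients of $a_1$ are distinct and nonzero, and the same holds for $b_1$ and $w^5$. Choose one $\lambda$ that works in every block. An additional equality or vanishing of keys then forces $a_1=0$ or $w^5=0$ in each block. At most one dimension per block remains, which proves the claim.

**Concatenation.** A real vector space is not a finite union of proper subspaces. For generic weights, some solution of (2) therefore gives $Z$ distinct nonzero keys in every head. We have $Z\ne\bar Z$, since otherwise the swap of $x,x'$ would give two positions of $Z$ the same key in head $1$.

Shifting all positions by a common amount preserves equality of profiles, and so does scaling all tokens by a common factor. Place a copy of this pair in each of $\lfloor p/14\rfloor$ consecutive windows of length $14$. Scale the copies so that keys from different windows have different Euclidean norms. Fill the unused positions with common tokens that have new keys in every head. Choosing $Z$ or $\bar Z$ independently in each window gives $2^{\lfloor p/14\rfloor}$ separated prompts with one profile. □

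### A.5 PROMPTS IN A SUBSPACE

*Proof of Theorem 5.1.* Generically, any $q$ of the maps $z\mapsto zK_i$ are jointly injective on $\mathcal L$. Suppose that $Z\ne\bar Z$ in $\mathcal L^p$ have equal profiles. Delete the positions where $z_t=\bar z_t$, without renumbering the others. The profiles remain equal, and a nonempty set $T$ of positions is left.

In each head, group the remaining tokens of both prompts by key. A class consists of positions $S\subseteq T$ from $Z$ and positions $\bar S\subseteq T$ from $\bar Z$. Call it *balanced* if $S=\bar S$. If $z_t$ or $\bar z_t$ lies in a balanced class of head $i$, then $z_tK_i=\bar z_tK_i$. This happens for at most $q-1$ heads. Every remaining token therefore lies in an unbalanced class for at least $n-q+1\ge q$ heads.

Fix any pattern of classes with this last property. Consider the linear system on tokens in $\mathcal L$ that requires, in each class, a common key and equal value sums over $S$ and $\bar S$. Specialize to $V_i=K_i$, keeping any $q$ key maps jointly injective. A class with key $\kappa$ then satisfies
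$$\kappa\Big(\sum_{t\in S}R^{-t}-\sum_{t\in\bar S}R^{-t}\Big)=0.\tag{4}$$
For an unbalanced class, the matrix in parentheses is invertible, so $\kappa=0$. Each token is thus annihilated by $q$ key maps and is zero.

By specialization, the system has only the zero solution for generic weights. There are countably many patterns over all lengths, so for almost all weights this holds for every pattern. That contradicts $z_t\ne\bar z_t$ on $T$. □

Finally, suppose that $V_{\rm cat}=K_{\rm cat}$ is invertible, and take any two prompts with equal profiles. In each head, $z_t$ and $\bar z_t$ either share a balanced class or both have key zero, by Equation (4). Hence $z_tK_{\rm cat}=\bar z_tK_{\rm cat}$ for every $t$, which proves the last assertion of Section 5.
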